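# Truthful Least Squares and the Helly Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic regression, each label is reported by an agent who wants the fitted function to be accurate at her own point. Truthfulness is known to cost a factor of $d+1$ in squared error for the worst linear class with $d$ parameters. We ask what it costs for a *given* convex hypothesis class, possibly of infinite dimension. We relate this cost to the Helly number $h$ of the class, the largest size of a minimal sample that the class cannot fit.

No mechanism beats the factor $h$, even if it is randomized and truthful only in expectation. We attain $h$ for every linear class, every class with $h=2$, and every class of dimension $h-1$. The optimal factor is therefore $2$ for isotonic and Lipschitz regression, $d+1$ for norm-constrained linear regression, and unbounded for kernel balls. Moreover, a convex class admits a factor below $3$ if and only if $h=2$. We also give a tight additive guarantee that does not depend on $h$. Whether the factor $h$ is attainable for all convex classes remains open.

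**Keywords:** Strategyproof Learning, Nonparametric Regression, Helly Number, Volume Sampling.

## 1 Introduction

Labels often come from people who are affected by the resulting model. If a least-squares fit predicts too low a value at an agent's point, she can raise the prediction by exaggerating her label. A learner who cannot pay for honest reports must therefore use another fitting rule and accept a larger error.

Dekel, Fischer and Procaccia (2010) studied this problem for arbitrary convex hypothesis classes. When each agent holds one example, they showed that minimizing the absolute loss is truthful, while minimizing the squared loss is not. Chen, Podimata, Procaccia and Shah (2018) asked how well a truthful linear regression can approximate the optimal squared loss. Huang, Pan, Mitzenmacher, Tambe and Chen (2026) answered that, with $d$ parameters, the worst-case factor is $d+1$.

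A parameter count gives no bound for nonparametric classes, and it can be far too pessimistic for a particular linear class. For a general convex class and $n$ agents, the only guarantee we are aware of is the factor $n$ obtained by minimizing the absolute loss. It follows from $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$.

> **Overarching Question**
>
> For a given convex class $\mathcal F$, by what factor must the squared error of a truthful learner exceed that of the best function in $\mathcal F$?

For several broad families of classes, we show that this factor is exactly the number of examples needed to certify that a sample cannot be fitted. For all other convex classes, this number is a lower bound.

### 1.1 Warmup: The Median

Suppose $\mathcal F$ consists of the constant functions. The median is truthful, and its squared error is at most twice that of the mean (Feldman and Wilf, 2011). We derive the factor $2$ in a form that will extend to much richer classes.

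Write $J(a)=a|a|$, applied to vectors coordinatewise. For $w\in\mathbb R^n$, let $\operatorname{Sign}(w)$ be the set of $s\in[-1,1]^n$ with $s_i=\operatorname{sign}(w_i)$ whenever $w_i\ne0$. Unmarked norms are Euclidean.

**Proposition 1.** *If $y,z,f\in\mathbb R^n$ and $s\in\operatorname{Sign}(y-z)$, then*
$$\|y-z\|^2\le 2\|y-f\|^2+2\langle s,J(f-z)\rangle .$$

If $z$ is the constant vector at a median of $y$, we can choose $s$ with $\sum_i s_i=0$. For constant $f$ the vector $J(f-z)$ is also constant, so the last term vanishes.

That term depends on the labels only through signs, which exaggeration does not change. This suggests looking for a fit $z$ that makes it nonpositive for every competitor $f$.

### Organization

Section 2 defines the model and states the lower bound. Section 3 gives the matching mechanisms, and Section 4 treats additive error. Open problems appear in Section 5 and related work in Section 6. Full proofs are collected in Section 7.

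## 2 A General Lower Bound

Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ contain at least two functions. For a tuple $x\in\mathcal X^n$, with repetitions allowed, write
$$\mathcal F|_x=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}.$$
We call $\mathcal F$ a *convex class* if every $\mathcal F|_x$ is closed and convex.

Agent $i$ has a public point $x_i$ and a private label $y_i\in\mathbb R$. For each $x$, a *mechanism* maps the reported labels $y$ to a possibly random prediction vector $\hat y(y)\in\mathcal F|_x$. It is *truthful in expectation* if, for all $i$, $y$ and $y_i'$,
$$\mathbb E\big(\hat y_i(y)-y_i\big)^2\le\mathbb E\big(\hat y_i(y_i',y_{-i})-y_i\big)^2 .$$
A deterministic mechanism with this property is *strategyproof*. A lottery over strategyproof mechanisms, drawn independently of the labels, is *universally strategyproof*.

A mechanism has *ratio* $\rho$ if, for all $n$, $x$ and $y$,
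$$\mathbb E\|\hat y-y\|^2\le\rho\cdot\mathrm{OPT},\qquad\text{where } \mathrm{OPT}=\min_{z\in\mathcal F|_x}\|z-y\|^2 .$$
Let $\rho^\star(\mathcal F)$ be the infimum of the ratios of mechanisms that are truthful in expectation. It is $\infty$ if no finite ratio is possible.

**Definition.** A finite labeled sample is *realizable* if some $f\in\mathcal F$ fits it exactly. It is an *obstruction* if it is not realizable but all its proper subsamples are. The *Helly number* $h(\mathcal F)$ is the supremum of the sizes of obstructions.

Two different attainable labels at the same point form an obstruction, so $h(\mathcal F)\ge2$.

> **Theorem 2 (Lower Bound).** Every convex class satisfies $\rho^\star(\mathcal F)\ge h(\mathcal F)$.

**Proof Sketch.** An obstruction of size $k$ yields a boundary point of $\mathcal F|_x$ near which the class is described, to first order, by one linear constraint involving all $k$ coordinates. After replicating agents and rescaling, this constraint says that the predictions sum to at most zero.

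If the labels sum to $S>0$, least squares divides the shortfall equally and pays $S^2/k$. We sum the incentive constraints over a large piece of the integer lattice and find that a truthful mechanism pays about $S^2$ on average.

**Example 1 (Kernel Balls).** Let $\mathcal F$ be the unit ball of the Hilbert space of a strictly positive definite kernel on an infinite domain. For $n$ distinct points, $\mathcal F|_x$ is a full-dimensional ellipsoid. Let $p$ be its boundary point with outer normal $\mathbf 1=(1,\dots,1)$.

For small $\delta>0$, the labels $p+\delta\mathbf 1$ lie outside the ellipsoid. Lowering any one of them by $(n+1)\delta$ brings them inside, so they form an obstruction. Hence $h(\mathcal F)=\rho^\star(\mathcal F)=\infty$.

## 3 Optimal Mechanisms

### 3.1 Classes Defined by Pairwise Constraints

Many nonparametric classes have Helly number $2$. These include the monotone functions on any partially ordered set, and the $L$-Lipschitz functions on any metric space. Another example is the class of nonnegative functions with $f(x)\le e^{\operatorname{dist}(x,x')}f(x')$ for all $x,x'$. In each case, pairwise consistent labels extend to a member of the class.

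> **Theorem 3 (Pairwise Classes).** Every convex class with $h(\mathcal F)=2$ has a deterministic strategyproof mechanism with ratio $2$. Consequently, every convex class satisfies exactly one of the following:
> 1. $h(\mathcal F)=2$ and $\rho^\star(\mathcal F)=2$.
> 2. $h(\mathcal F)\ge3$ and $\rho^\star(\mathcal F)\ge3$.

Thus truthfulness costs no more for Lipschitz regression on an arbitrary metric space than for estimating a single number.

**Proof Sketch.** Each agent pulls her prediction toward her label with a force of magnitude at most one. A violated constraint $\langle t,z\rangle\le b$ pushes back. In a convex program it would push along $t$, but we make it push along $J(t)$.

When $t$ has at most two nonzero entries, $\langle J(t),J(v)\rangle$ has the same sign as $\langle t,v\rangle$. This implies that the forces balance at a unique point and that no agent gains by lying. As the constraints become rigid, it also makes the last term of Proposition 1 nonpositive.

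The standard truthful mechanism for convex classes minimizes a weighted absolute loss. The next example shows that no choice of weights could give Theorem 3.

**Example 2 (Weights Do Not Suffice).** Fix an integer $k\ge2$, and set $m=k^5$ and $\varepsilon=k^{-3}$. On the domain $\{0,\dots,m\}$, consider the functions with
$$f(j)\le\min\{f(0),\varepsilon f(0)\}\qquad\text{for all } j\ge1 .$$
This class has Helly number $2$. Place one agent at each point and minimize $\sum_jc_j|y_j-f(j)|$, where the weights $c_j>0$ do not depend on the labels. Let $S$ consist of the $k$ lightest agents among $1,\dots,m$.

Suppose $\sum_{j\in S}c_j<c_0$. Give agent $0$ the label $-1$, the agents in $S$ the label $0$, and the others the label $-2$. The minimizer has $f(0)=-1$ and squared error at least $k$, while $\mathrm{OPT}\le1$.

Otherwise $\sum_{j\ge1}c_j\ge k^4c_0>c_0/\varepsilon$. Give agent $0$ the label $0$ and all others the label $\varepsilon$. The minimizer has $f(0)=1$ and squared error $1$, while $\mathrm{OPT}\le m\varepsilon^2=1/k$. In both cases the ratio is at least $k$.

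### 3.2 Linear Classes

For vector spaces of functions, the Helly number is always the answer.

> **Theorem 4 (Linear Classes).** If $\mathcal F$ is a vector space, of finite or infinite dimension, then $\rho^\star(\mathcal F)=h(\mathcal F)$. When this value is finite, a universally strategyproof mechanism attains it.

**Proof Sketch.** Let $d=\dim\mathcal F|_x$. We select $d$ agents by volume sampling and interpolate their labels. Dereziński and Warmuth (2017) showed that this has ratio at most $d+1$. That factor counts the bases inside a set of $d+1$ feature vectors. Whenever this count is nonzero, it is the size of an obstruction.

**Example 3 (Additive Effects).** Consider $k$ items, $m\ge k$ users, and the functions $f(a,b)=u_a+v_b$. This class has dimension $k+m-1$. Viewing examples as edges of a bipartite multigraph, the obstructions are the inconsistently labeled cycles. The optimal ratio is therefore $2k$, however many users there are.

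### 3.3 Convex Constraints in Finite Dimension

Interpolation can leave a constrained class, so the preceding mechanism does not apply to one. The bound $d+1$ of Huang et al. nevertheless extends to arbitrary convex constraints.

> **Theorem 5 (Constrained Classes).** Every convex class of affine dimension $d$ has a deterministic strategyproof mechanism with ratio $d+1$. In particular, $\rho^\star(\mathcal F)=h(\mathcal F)$ whenever $h(\mathcal F)=d+1$.

**Proof Sketch.** We minimize the absolute loss, weighted by the square roots of the leverage scores. Consider moving from this fit to the least-squares fit. First-order optimality implies that the agents who oppose the move account for at least a $1/(d+1)$ fraction of its squared length. Their share can be charged to $\mathrm{OPT}$.

For example, take the functions $x\mapsto\langle\theta,x\rangle$ on $\mathbb R^d$, with $\theta$ in the unit ball of any norm. Label the standard basis vectors $0$, and give their sum a small positive label. This is an obstruction of size $d+1$, so the optimal ratio is exactly $d+1$.

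## 4 Additive Guarantees

For bounded labels, an additive guarantee is available even when $h(\mathcal F)=\infty$.

> **Theorem 6 (Additive Error).** Let $\mathcal F$ be a convex class containing the constant functions with values in $[0,1]$, and let all labels lie in $[0,1]$. Some deterministic strategyproof mechanism always satisfies
> $$\tfrac1n\|\hat y-y\|^2\le\tfrac1n\mathrm{OPT}+\tfrac1{16}.$$
> For every such class, $1/16$ is optimal among deterministic strategyproof mechanisms.

**Theorem 2 vs. Theorem 6.** The worst-case additive cost is the same for all these classes, while the multiplicative cost ranges from $2$ to infinity. The Helly number therefore matters most when the class fits the labels almost perfectly.

## 5 Future Research

**The Remaining Classes.** We do not prove $\rho^\star(\mathcal F)=h(\mathcal F)$ in full generality. The cases left open are the nonlinear classes whose Helly number is finite, at least $3$, and at most their dimension. The main example is the class of convex functions on $\mathbb R^k$. Theorem 2 gives the lower bound $k+2$, and we know no upper bound independent of $n$.

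**Efficient Computation.** The mechanism of Theorem 3 is defined through a limit of equilibria. Can ratio $2$ be attained in polynomial time when the pairwise constraints are given explicitly?

**Other Attitudes to Risk.** Theorem 2 concerns agents who evaluate lotteries by expected squared error. If they use expected absolute error, Huang et al. obtain a ratio below $2$ for linear classes. Is a constant ratio then possible for every convex class?

## 6 Related Work

Truthful regression was studied by Perote and Perote-Peña (2004), Dekel et al. (2010) and Chen et al. (2018). The closest work is that of Huang et al. (2026). For linear regression with $d$ parameters, they give a deterministic group-strategyproof mechanism with ratio $d+1$. They also show that this ratio is optimal in the worst case, even for mechanisms that are truthful in expectation under squared individual loss. Theorems 2 and 5 contain these two bounds as special cases. The local problem in our lower bound is a version of the division problem of Sprumont (1991).

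For constant functions, the value $1/16$ is due to Caragiannis, Procaccia and Shah (2016). The mechanism of Theorem 6 is the equilibrium of least squares with bounded reports, which Hossain and Shah (2020) studied for linear regression.

The Helly number is the real-valued counterpart of the hollow star number of Bousquet, Hanneke, Moran and Zhivotovskiy (2020). Theorem 4 refines the volume-sampling analysis of Dereziński and Warmuth (2017).

The proof of Theorem 3 uses two ideas from nonlinear analysis. Its operator is accretive in $\ell_3$, and the special role of two-variable inequalities in $\ell_p$ is known from the theory of contractive projections (Davis and Enflo, 1989). Its uniqueness argument is the usual one for $P$-functions (Moré and Rheinboldt, 1973).

## 7 Proofs

Throughout, $\mathbf e_i$ denotes the $i$-th standard basis vector.

### 7.1 Proof of Proposition 1

Fix a coordinate and put $w=y_i-z_i$ and $v=f_i-z_i$. It suffices to show
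$$w^2\le2(w-v)^2+2s_iJ(v).$$
If $w=0$, this follows from $|s_i|\le1$. Otherwise, by symmetry, assume $w>0$, so that $s_i=1$. For $v\ge0$ the claim is $w^2\le2(w-v)^2+2v^2$, which always holds. For $v<0$ the right side equals $2w^2+4w|v|\ge w^2$. ∎

### 7.2 Lower Bound: Proof of Theorem 2

**Theorem 2 (Restatement).** *Every convex class satisfies $\rho^\star(\mathcal F)\ge h(\mathcal F)$.*

We first locate the boundary point described in the sketch.

**Lemma 7.** *Let $K\subseteq\mathbb R^k$ be closed and convex, with $k\ge2$, and let $y\notin K$. Suppose that, for each $i$, some point of $K$ differs from $y$ only in coordinate $i$. Then there are $p\in K$ and $t\in\mathbb R^k$, with all $t_i\ne0$, such that:*

1. *$\langle t,z-p\rangle\le0$ for all $z\in K$.*
2. *$\operatorname{dist}(p+u,K)=o(\|u\|)$ as $u\to0$ in $t^\perp$.*

**Proof.** The statement is invariant under translations and invertible diagonal maps. We may therefore assume that $y=0$ and $-\mathbf e_i\in K$ for all $i$. Strict separation gives a vector $a$ with $\langle a,z\rangle\le-1$ on $K$. In particular, every $a_i\ge1$.

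Let $H=\mathbf 1^\perp$, and let $Q$ be the orthogonal projection of $K$ onto $H$. For $q\in Q$ define
$$\varphi(q)=\max\{\sigma\in\mathbb R:q+\sigma\mathbf 1\in K\}.$$
The maximum exists because $K$ is closed and $\langle a,\mathbf 1\rangle>0$. The function $\varphi$ is concave. The set $Q$ contains the points $\mathbf 1/k-\mathbf e_i$, so it contains a neighborhood of $0$ in $H$. Also $\varphi(0)<0$, since $\varphi(0)\langle a,\mathbf 1\rangle\le-1$.

Near $0$, the function $\varphi$ is Lipschitz and differentiable almost everywhere. We can thus choose an interior point $q$ of differentiability, with gradient $g\in H$, so close to $0$ that $\varphi(q)-\langle g,q\rangle<0$. Set
$$p=q+\varphi(q)\mathbf 1,\qquad t=\mathbf 1-kg .$$
For $z=q'+\sigma\mathbf 1$ with $q'\in H$, we have
$$\langle t,z-p\rangle=k\big(\sigma-\varphi(q)-\langle g,q'-q\rangle\big).$$
Item 1 follows from concavity. If this expression is zero and $z\to p$, differentiability places $z$ within $o(\|q'-q\|)$ of the point $q'+\varphi(q')\mathbf 1\in K$. This gives Item 2.

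Finally, Item 1 at $z=-\mathbf e_i$ gives $-t_i\le\langle t,p\rangle=k(\varphi(q)-\langle g,q\rangle)<0$. ∎

Now fix a mechanism that is truthful in expectation and has finite ratio $\rho$. Fix an obstruction of size $k\ge2$, at points $x_1,\dots,x_k$. We show that $\rho\ge k$.

**Step 1: Equalizing the coefficients.** Apply Lemma 7 to $K=\mathcal F|_x$. Given $\eta>0$, choose $M>0$ and positive integers $m_i$ such that
$$M\le m_i/t_i^2\le(1+\eta)M .$$
Place a group of $m_i$ agents at $x_i$, and consider profiles in which each group reports a common label.

A group with a common true label cannot gain by reporting a different one. To see this, switch its members to the true label one at a time. They share one loss function, and by truthfulness no switch increases its expectation.

For $\lambda>0$, apply the change of variables $z_i\mapsto\lambda t_i(z_i-p_i)$ to both labels and predictions. Let $K_\lambda$ be the image of $K$. We obtain a $k$-agent mechanism $\zeta\mapsto Z(\zeta)\in K_\lambda$ that is truthful in expectation. With $\rho'=(1+\eta)\rho$, it satisfies
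$$\mathbb E\|Z(\zeta)-\zeta\|^2\le\rho'\operatorname{dist}(\zeta,K_\lambda)^2,\qquad \sum_iZ_i(\zeta)\le0. \tag{1}$$
By Item 2 of Lemma 7, every fixed $u\perp\mathbf 1$ has $\operatorname{dist}(u,K_\lambda)\to0$ as $\lambda\to\infty$.

**Step 2: Summing the incentive constraints.** Fix positive integers $N$ and $R$. For $0\le j\le N$, let
$$A_j=\Big\{\zeta\in\mathbb Z^k:\ \sum_i\zeta_i=j,\ \ 0\le\zeta_1,\dots,\zeta_{k-1}<R\Big\}.$$
Each of these sets has $R^{k-1}$ points. Choose $\lambda$ so large that all these points lie within distance $N/\sqrt k+1$ of $K_\lambda$.

Put $c_i(\zeta)=\mathbb E(Z_i(\zeta)-\zeta_i)^2$, and let $C_j$ be the average of $\sum_ic_i$ over $A_j$. By (1), on every $A_j$ we have
$$\sum_ic_i\le B:=\rho'\big(N/\sqrt k+1\big)^2 .$$

Let $\zeta\in A_j$ with $j\ge1$. An agent whose label is $\zeta_i-1$ does not gain by reporting $\zeta_i$. Hence
$$c_i(\zeta-\mathbf e_i)\le\mathbb E\big(Z_i(\zeta)-\zeta_i+1\big)^2=c_i(\zeta)+2\,\mathbb E\big[Z_i(\zeta)-\zeta_i\big]+1 .$$
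Summing over $i$ and using (1) gives
$$\sum_ic_i(\zeta)\ge\sum_ic_i(\zeta-\mathbf e_i)+2j-k .$$
The set $A_j-\mathbf e_i$ contains all but at most a $1/R$ fraction of $A_{j-1}$. Since costs are nonnegative, averaging over $A_j$ yields
$$C_j\ge C_{j-1}+2j-k-kB/R .$$
It follows that $B\ge C_N\ge N^2-Nk-NkB/R$.

The number $B$ does not depend on $R$, so letting $R\to\infty$ gives $B\ge N^2-Nk$. Dividing by $N^2$ and letting $N\to\infty$ gives $\rho'\ge k$. Since $\eta$ was arbitrary, $\rho\ge k$. ∎

### 7.3 Pairwise Classes: Proof of Theorem 3

**Theorem 3 (Restatement).** *Every convex class with $h(\mathcal F)=2$ has a deterministic strategyproof mechanism with ratio $2$.*

The dichotomy follows from this statement and Theorem 2.

Fix $x\in\mathcal X^n$ and let $K=\mathcal F|_x$. Every nonrealizable sample contains an obstruction, so membership in $K$ is decided by subsamples of size at most two. Each closed convex subset of the plane is a countable intersection of closed halfplanes. Therefore
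$$K=\{z:\langle t_l,z\rangle\le b_l\text{ for } l=1,2,\dots\},$$
where each $t_l\in\mathbb R^n$ has at most two nonzero entries. We pad the list with trivial constraints if necessary.

The function $J$ is multiplicative, odd and strictly increasing. In particular, $J(\alpha)+J(\beta)$ has the sign of $\alpha+\beta$. Hence, for all $v\in\mathbb R^n$,
$$\operatorname{sign}\langle J(t_l),J(v)\rangle=\operatorname{sign}\langle t_l,v\rangle. \tag{2}$$

For each integer $m\ge1$, define
$$T_m(z)=\frac zm+m\sum_{l\le m}\big(\langle t_l,z\rangle-b_l\big)_+\,J(t_l).$$
Since $a\mapsto a_+$ is nondecreasing, (2) implies
$$\langle T_m(z')-T_m(z),J(z'-z)\rangle\ge\frac1m\|z'-z\|_3^3. \tag{3}$$
Call $z$ an *$m$-equilibrium* for $y$ if $T_m(z)\in\operatorname{Sign}(y-z)$.

**Step 1: Existence.** Let $G_i(z)$ be the point of the interval $[T_m(z)_i-1,\,T_m(z)_i+1]$ closest to $z_i-y_i$. The map $G$ is continuous, and its zeros are exactly the $m$-equilibria. By (3),
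$$\langle G(z),J(z)\rangle\ge\frac1m\|z\|_3^3-\big(\|T_m(0)\|_\infty+1\big)\|z\|^2 .$$
This is positive on a sufficiently large sphere centered at $0$. On that sphere, $(1-\theta)z+\theta G(z)$ has positive inner product with $J(z)$ for every $\theta\in[0,1]$, so it never vanishes. By homotopy invariance of the Brouwer degree, $G$ has a zero.

**Step 2: Uniqueness and incentives.** Let $z\ne z'$ be $m$-equilibria for $y$ and $y'$, respectively. By (3), some coordinate $j$ satisfies
$$\big(T_m(z')_j-T_m(z)_j\big)(z_j'-z_j)>0 .$$
Suppose $z_j'>z_j$. Then $T_m(z)_j<1$ and $T_m(z')_j>-1$. The equilibrium conditions force
$$y_j\le z_j<z_j'\le y_j' .$$
If $z_j'<z_j$, the reversed chain holds. In both cases $y_j\ne y_j'$ and $|z_j'-y_j|>|z_j-y_j|$.

Taking $y'=y$ shows that the equilibrium is unique. Denote it by $z^m(y)$. If $y'$ differs from $y$ only in coordinate $i$, then either the two equilibria coincide or $j=i$. Thus
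$$|z^m_i(y)-y_i|\le|z^m_i(y')-y_i|. \tag{4}$$

**Step 3: Accuracy.** Let $f\in K$ and $z=z^m(y)$. Since $T_m(f)=f/m$, inequality (3) gives
$$\langle T_m(z),J(f-z)\rangle\le\frac1m\Big(\langle f,J(f-z)\rangle-\|f-z\|_3^3\Big)\le\frac1m\|f\|_3^3 .$$
The last step uses $|a|b^2-|b|^3\le|a|^3$ in each coordinate. Proposition 1, with $s=T_m(z)$, now yields
$$\|y-z^m(y)\|^2\le2\|y-f\|^2+\frac2m\|f\|_3^3. \tag{5}$$

**Step 4: Passing to the limit.** By (5), the sequence $z^m(y)$ is bounded for each $y$. Fix one nonprincipal ultrafilter on $\mathbb N$, and let $\hat y(y)$ be the limit of $z^m(y)$ along it. Inequalities (4) and (5) pass to the limit. They give strategyproofness and $\|\hat y-y\|^2\le2\,\mathrm{OPT}$.

It remains to check that $\hat y\in K$. Fix $f\in K$ and write $z^m=z^m(y)$. By the definition of $T_m$,
$$\sum_{l\le m}\big(\langle t_l,z^m\rangle-b_l\big)_+\,\langle J(t_l),J(z^m-f)\rangle=\frac1m\Big\langle T_m(z^m)-\frac{z^m}m,\;J(z^m-f)\Big\rangle .$$
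The right side tends to $0$, because $z^m$ is bounded and $\|T_m(z^m)\|_\infty\le1$. Every term on the left is nonnegative, by (2) and $\langle t_l,f\rangle\le b_l$. Hence, for each $l$,
$$\big(\langle t_l,\hat y\rangle-b_l\big)_+\,\langle J(t_l),J(\hat y-f)\rangle=0 .$$
If $\hat y$ violated constraint $l$, both factors would be positive, again by (2). Therefore $\hat y\in K$. ∎

### 7.4 Linear Classes: Proof of Theorem 4

By Theorem 2, it suffices to give a universally strategyproof mechanism with ratio $h(\mathcal F)$ when this number is finite.

Let $d=\dim\mathcal F|_x$. If $d=0$ we output $0$, and if $d=n$ we output $y$. Both outputs are truthful and optimal. Otherwise, let the columns of $X\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal F|_x$. Subscripts on matrices denote sets of rows.

Draw a $d$-element set $B\subseteq[n]$ with probability $\det(X_B)^2$. These probabilities sum to $1$ by the Cauchy–Binet formula. Output $\hat y=XX_B^{-1}y_B$. For fixed $B$, agents in $B$ receive their reports, and all other reports are ignored. The mechanism is therefore universally strategyproof.

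Let $Y=[X\ \ y]$. For $j\notin B$, the Schur complement formula gives
$$|\det Y_{B\cup\{j\}}|=|\det X_B|\cdot|y_j-\hat y_j| .$$
For a set $S$ of size $d+1$, let $b(S)$ count the indices $j\in S$ with $\det X_{S\setminus\{j\}}\neq0$. Then
$$\mathbb E\|\hat y-y\|^2=\sum_{|S|=d+1}b(S)\det(Y_S)^2 .$$
A second application of Cauchy–Binet gives
$$\sum_{|S|=d+1}\det(Y_S)^2=\det(Y^\top Y)=\|y\|^2-\|X^\top y\|^2=\mathrm{OPT}.$$

It remains to show that $b(S)\le h(\mathcal F)$. If $b(S)>0$, the rows of $X_S$ satisfy exactly one linear dependency $t$, up to scaling. Its coefficients are $t_j=\pm\det X_{S\setminus\{j\}}$, so its support $C$ has size $b(S)$.

Give each point $x_j$ with $j\in C$ the label $t_j$. This sample is not realizable, because realizable labelings of $C$ are orthogonal to $t$. The rows indexed by any proper subset of $C$ are linearly independent, so every proper subsample is realizable. We have found an obstruction of size $b(S)$. ∎

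### 7.5 Constrained Classes: Proof of Theorem 5

This proof and the next use the following result.

**Fact 8 (Chen et al., 2018, Theorem 1, extending Dekel et al., 2010).** *Fix a nonempty closed convex set $K\subseteq\mathbb R^n$, weights $c_i>0$, and a convex function $\Phi:\mathbb R^n\to[0,\infty)$. The mechanism that minimizes $\sum_ic_i|y_i-z_i|+\Phi(z)$ over $z\in K$, breaking ties by least Euclidean norm, is strategyproof.*

Let $K=\mathcal F|_x$, and let $P$ be the orthogonal projection onto the span of $K-K$. Put $c_i=\|P\mathbf e_i\|$. Then
$$\sum_ic_i^2\le d,\qquad |v_i|\le c_i\|v\|\quad\text{for all } v\in K-K. \tag{6}$$
Coordinates with $c_i=0$ are constant on $K$. We ignore those reports and apply Fact 8, with $\Phi=0$, to the other coordinates. Let $\hat y$ be the output.

Let $f$ be the point of $K$ closest to $y$. Write $r=y-f$, $v=\hat y-f$ and $w=y-\hat y=r-v$. We may assume $v\ne0$. Let $A=\{i:w_iv_i<0\}$, and let $B$ be its complement.

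The right derivative of $\theta\mapsto\sum_ic_i|w_i+\theta v_i|$ at $0$ is nonnegative, by optimality of $\hat y$. That is,
$$\sum_{i\in A}c_i|v_i|\le\sum_{i\in B}c_i|v_i| .$$
Set $\alpha=\|v_A\|^2/\|v\|^2$ and $\beta=1-\alpha$. By (6), $\sum_{i\in A}c_i^2\ge\alpha$, and so $\sum_{i\in B}c_i^2\le d-\alpha$. Using (6) and Cauchy–Schwarz,
$$\alpha\le\sum_{i\in A}\frac{c_i|v_i|}{\|v\|}\le\sum_{i\in B}\frac{c_i|v_i|}{\|v\|}\le\sqrt{\beta(d-\alpha)} .$$
Squaring and using $\alpha+\beta=1$ gives $\alpha\le d\beta$, that is, $\|v_A\|^2\le d\|v_B\|^2$.

For $i\in A$ we use $w_i^2\le(d+1)r_i^2+(1+1/d)v_i^2$. For $i\in B$ we have $w_i^2+v_i^2\le r_i^2$. Together these give
$$\|w\|^2\le(d+1)\|r_A\|^2+(d+1)\|v_B\|^2+\|w_B\|^2\le(d+1)\|r\|^2 .$$
This is the claimed ratio. The second assertion follows from Theorem 2. ∎

### 7.6 Additive Error: Proof of Theorem 6

**Upper Bound.** Let $\hat y$ minimize $\|y-z\|_1+\|z-\tfrac12\mathbf 1\|^2$ over $K=\mathcal F|_x$. This mechanism is strategyproof by Fact 8.

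Put $w=y-\hat y$. By first-order optimality, there is $s\in\operatorname{Sign}(w)$ such that the vector $g=\tfrac12(\mathbf 1+s)-\hat y$ satisfies
$$\langle g,f-\hat y\rangle\le0\qquad\text{for all } f\in K .$$
Thus $\hat y$ is the projection of $\tfrac12(\mathbf 1+s)$ onto $K$. Since $\tfrac12\mathbf 1\in K$, we get $\|g\|^2\le n/4$.

If $w_i>0$, then $g_i=1-\hat y_i\ge w_i$. If $w_i<0$, then $g_i=-\hat y_i\le w_i$. So $|2w_i-g_i|\le|g_i|$ in every coordinate. For any $f\in K$, writing $v=f-\hat y$,
$$\|y-\hat y\|^2-\|y-f\|^2=2\langle w,v\rangle-\|v\|^2\le\langle2w-g,v\rangle-\|v\|^2\le\frac{\|g\|^2}4\le\frac n{16}.$$

**Lower Bound.** Place two agents at the same point, with labels $0$ and $1$, and let $a$ be their common prediction. By symmetry, assume $a\le1/2$. If $a<0$, the excess mean squared error already exceeds $1/4$.

Otherwise, change the first label to $a$. That agent can obtain the prediction $a$ by reporting $0$, so strategyproofness forces the prediction to remain $a$. The optimal prediction is now $(1+a)/2$, and the excess is $(1-a)^2/4\ge1/16$. ∎
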